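# Corrected kernel confidence intervals and bands for a density, with exponentially small coverage error apart from bias

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Chen (1996) found two sources of coverage error in the empirical likelihood interval for a density based on an $r$th order kernel. Bias contributes a term of order $nh^{2r+1}$. Nonnormality contributes a term of order $(nh)^{-1}$, which Bartlett correction reduces to $(nh)^{-2}$. We construct a randomised correction of the kernel estimator that makes the second contribution exponentially small. The bound is explicit and applies to simultaneous bands as well as intervals. It holds for every sample size, every distribution and every bounded, compactly supported kernel.

Suppose further that the density is positive with $r$ continuous derivatives, the level is at least one half, and the bandwidth undersmooths with $nh/\log n\to\infty$. With suitable tuning, the whole coverage error is then $O(nh^{2r+1})$ at a point and $O(nh^{2r+1}\log n)$ over a compact interval. At a point, the corrected interval agrees to first order with the empirical likelihood interval. We find the exact asymptotic minimax coverage error among all intervals with this property, given bounds on the density and its $r$th derivative.

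*Some key words:* Bartlett correction; Confidence band; Coverage accuracy; Density estimation; Empirical likelihood; Hermite polynomial; Poissonisation.

## 1. INTRODUCTION

Suppose that $X_1,\ldots,X_n$ are independent observations with density $f$. Given a kernel $K$ of order $r\ge2$ and a bandwidth $h$, write $K_x(y)=h^{-1}K\{(x-y)/h\}$ and

$$\hat f(x)=n^{-1}\sum_{i=1}^nK_x(X_i).$$

Only about $nh$ observations contribute to this sum. A small bandwidth controls the bias but spoils the normal approximation, and the accuracy of confidence intervals for $f(x)$ has traditionally been a compromise between the two effects (Hall, 1992).

Chen (1996) described this compromise for the empirical likelihood of Owen (1988). Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}\{(1+\alpha)/2\}$. His interval is $I_\alpha=\{\theta:l(\theta)\le z^2\}$, where

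$$l(\theta)=2\sup_\lambda\sum_i\log[1+\lambda\{K_x(X_i)-\theta\}].$$

He obtained

$$\operatorname{pr}\{f(x)\in I_\alpha\}=\alpha-\{A(x)nh^{2r+1}+B(x)(nh)^{-1}\}z\phi(z)+o\{nh^{2r+1}+(nh)^{-1}\}.\tag{1}$$

Here $B(x)>0$ and $A(x)=\{\kappa f^{(r)}(x)/r!\}^2/\{\rho f(x)\}$, with $\kappa=\int u^rK(u)\,du$ and $\rho=\int K^2$. His partial Bartlett correction leaves an error $O\{nh^{2r+1}+(nh)^{-2}\}$, a bound whose best order is $n^{-4r/(2r+3)}$. His full correction, which involves the unknown bias, gives $O(n^{-2r/(r+1)})$.

Later work has refined the compromise. Calonico, Cattaneo & Farrell (2018) studied robust bias correction. The same authors (2020) showed that, in regression with smoothness $s$, a large class of Wald intervals cannot have uniform error smaller than order $n^{-s/(s+1)}$. Ma & Yu (2022) obtained order $n^{-1}$ in regression discontinuity designs with an estimated partial Bartlett factor.

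For bands, Hall & Owen (1993) gave the first order theory of empirical likelihood, and Chernozhukov, Chetverikov & Kato (2014) obtained polynomially small errors with a multiplier bootstrap. Koike (2026) proved second order accuracy for high-dimensional maxima when Stein kernels exist and the covariance is invertible; see also arXiv:2612.50355 on Edgeworth expansions for such maxima. The coverage bounds that we know in this literature all contain a fixed negative power of the effective sample size.

We remove all such powers, at one point or at all points simultaneously. The method converts histogram counts into variables that are exactly normal, with observed variances, outside an event of exponentially small probability. No Edgeworth expansion or Cramér condition is used, so the uniform kernel is allowed. What remains is the effect of bias on a Gaussian process, and we prove that this is quadratic even for a band. The corrected interval is not a level set of $l$, but its endpoints differ from those of $I_\alpha$ by a vanishing fraction of the length.

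Poissonisation and randomised passage from counts to normal variables are familiar from the theory of asymptotic equivalence (Nussbaum, 1996; Brown et al., 2004). The transformations used there stabilise the variance and have polynomial error. We keep the mean linear in $f$ and allow a small increase in variance. The device of solving for a signed transition kernel and retaining its positive part was used for other families by Lou, Bresler & Pananjady (2024).

The correction is defined in § 2 and compared with empirical likelihood in § 3. Coverage bounds are given in § 4, and § 5 determines how much any first order equivalent correction can achieve at a point. The longer derivations are in the appendices.

## 2. A NORMALISING CORRECTION FOR DENSITY ESTIMATION

Throughout, $\frac12\le\alpha<1$ and $S$ is a nonempty compact set, possibly a single point. The letter $C$ denotes constants that may change from line to line. We assume that

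(i) $K$ is bounded, vanishes outside $[-1,1]$, integrates to one, and satisfies $\int u^iK(u)\,du=0$ for $1\le i<r$ and $\kappa\neq0$.

Choose $0<\eta\le\eta_0$ and $1\le\Lambda\le n$, where $\eta_0\le\frac14$ is a constant, depending only on $r$, that is specified below. Divide the line into cells of length $\eta h$. Let $C_1,\ldots,C_m$ be the cells that meet $[x-h,x+h]$ for some $x\in S$. Put $p_j=\operatorname{pr}(X_1\in C_j)$ and $\nu=(1-2\eta)n$.

Let $\phi_v$ be the $N(0,v)$ density, and define the Hermite polynomials by $\sum_kH_k(y)t^k/k!=e^{ty-t^2/2}$. The function

$$q_{k,v}(y)=\Big(1-\frac{d}{dy}\Big)^k\phi_v(y)=v^{-k/2}H_k\{v^{-1/2}(y+v)\}\phi_v(y)\tag{2}$$

integrates to one. Let $Q_{k,v}$ be the probability density proportional to its positive part. The data are transformed in three steps.

1. Draw independent Poisson variables $n_0$ and $n_1$ with means $\eta n$ and $\nu$. Call the first $n_0$ observations the pilot sample and the next $n_1$ the main sample, stopping at $X_n$ if necessary. Let $N_j^0$ and $N_j$ be their counts in $C_j$.
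2. Put $V_j=\max[\Lambda,\,N_j^0/\{\eta(1-\eta)\}]$.
3. Draw $Y_j$ from $Q_{N_j,V_j}$, independently for $j=1,\ldots,m$.

The last step rests on the following lemma, proved in Appendix 1.

**Lemma 1.** *Let $0<\eta\le\frac14$, $v\ge1$ and $0\le\lambda\le(1-2\eta)v$. If $N$ is Poisson with mean $\lambda$ and $Y$ is drawn from $Q_{N,v}$, then the total variation distance between the law of $Y$ and $N(\lambda,v)$ is at most $6\eta^{-1}\exp(-\eta^3v/24)$.*

Write $\Lambda_j=\max(\Lambda,np_j)$ and

$$\Delta=7\eta^{-1}\sum_{j=1}^m\exp(-\eta^3\Lambda_j/24)\le7m\eta^{-1}\exp(-\eta^3\Lambda/24).\tag{3}$$

**Theorem 1.** *For every $n$ and every distribution of $X_1$, there exist, on an extension of the probability space, independent standard normal variables $Z_1,\ldots,Z_m$, independent of the pilot sample, such that with probability at least $1-\Delta$*

$$V_j\ge\Lambda_j,\qquad Y_j=\nu p_j+V_j^{1/2}Z_j\qquad(j=1,\ldots,m).$$

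*Proof.* Extend the sample to an infinite sequence and carry out the construction without stopping at $X_n$. The two versions agree unless $n_0+n_1>n$. By Chernoff's bound this has probability at most $e^{-\eta^2n/2}$.

In the extended version, the $N_j$ are independent Poisson variables with means $\nu p_j$, independent of the pilot sample. Also $N_j^0$ is Poisson with mean $\eta np_j$. The event $V_j<\Lambda_j$ requires both $np_j>\Lambda$ and $N_j^0<(1-\eta)\eta np_j$, so its probability is at most $e^{-\eta^3\Lambda_j/2}$.

Given a pilot sample with $V_j\ge\Lambda_j$ for all $j$, apply Lemma 1 with $\lambda=\nu p_j$ and $v=V_j$, and use a maximal coupling independently in each cell. Given any other pilot sample, draw the $Z_j$ afresh. Their conditional law is standard normal in either case. Adding the failure probabilities, and using $\Lambda_j\le n$, gives (3). ∎

We next replace $K_x$ by a step function of the same order. Let $\Pi$ denote averaging over cells, and put

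$$W_x=\Pi(K_x+D_x),\qquad D_x(y)=h^{-1}\pi_x\{(y-x)/h\}\,1(|y-x|\le h).$$

The polynomial $\pi_x$ has degree less than $r$ and is chosen so that

$$\int W_x(y)P(y)\,dy=P(x)\quad\text{for all polynomials $P$ of degree less than $r$.}\tag{4}$$

To see that this is possible, let $e_i(y)=\{(y-x)/h\}^i$. Then $\int W_xe_i=\int(K_x+D_x)\Pi e_i$, and $\Pi e_i=e_i+O(\eta)$ on $[x-h,x+h]$. Hence (4) is a linear system whose right-hand side is $O(\eta)$ and whose matrix is within $O(\eta)$ of the Gram matrix of the monomials on $[-1,1]$. We fix $\eta_0$ so small that the inverse matrix is uniformly bounded. The coefficients of $\pi_x$ are then $O(\eta)$.

The function $W_x$ vanishes outside $[x-2h,x+2h]$, and

$$|W_x|\le C/h,\qquad h\|W_x-K_x\|_2^2\le C\omega,\qquad\omega=h+\eta+\sup_{|s|\le\eta}\|K(\cdot+s)-K\|_2^2.\tag{5}$$

Note that $\omega\to0$ as $h,\eta\to0$, and that $\omega=O(h+\eta)$ if $K$ has bounded variation. If $W_{xj}$ is the value of $W_x$ on $C_j$, then $hW_{xj}$ is a Lipschitz function of $x/h$ with constant $C/\eta$.

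Define

$$\tilde f(x)=\nu^{-1}\sum_jW_{xj}Y_j,\qquad\tilde\sigma^2(x)=\nu^{-2}\sum_jW_{xj}^2V_j,\qquad\tilde u(x)=\sum_jW_{xj}p_j.$$

On the event in Theorem 1, for all $x\in S$,

$$\frac{\tilde f(x)-\tilde u(x)}{\tilde\sigma(x)}=G(x):=\frac{\sum_jW_{xj}V_j^{1/2}Z_j}{\nu\tilde\sigma(x)}.\tag{6}$$

Given the pilot sample, $G$ is a continuous centred Gaussian process with unit variance and known covariance. Its absolute supremum is a nonzero seminorm of $(Z_1,\ldots,Z_m)$, and so has a continuous distribution. Let $\tilde c$ be the conditional $\alpha$-quantile of $\sup_S|G|$. The corrected band is

$$J_\alpha(x)=[\tilde f(x)-\tilde c\tilde\sigma(x),\ \tilde f(x)+\tilde c\tilde\sigma(x)]\qquad(x\in S).$$

It involves no unknown quantities. When $S$ is a single point, $\tilde c=z$.

## 3. ASYMPTOTIC AGREEMENT WITH EMPIRICAL LIKELIHOOD

For asymptotic statements we keep $S$ fixed and add the following conditions:

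(ii) $f$ is positive and has $r$ continuous derivatives on a compact interval $I$ whose interior contains $S$;

(iii) $h\to0$ and $nh\to\infty$;

(iv) $nh^{2r+1}\to0$;

(v) $nh/\log n\to\infty$;

(vi) $\eta\to0$, $\eta^4nh/\log n\to\infty$, and $\Lambda\le\eta nh\inf_If$ for large $n$.

For a single point, (i)–(v) are the conditions of Chen (1996), with the support of $K$ normalised. Condition (vi) concerns only the tuning. Under (v) it is met by $\Lambda=1$ and $\eta=\{(\log n)/(nh)\}^{1/5}$.

Call a sequence *negligible* if it is $O(n^{-\gamma})$ for every $\gamma$. Under these conditions $\Delta$ is negligible, because $m$ and $\eta^{-1}$ are $O(n)$ and $\Lambda_j\ge\eta nh\inf_If$. Put $\sigma^2(x)=\rho f(x)/(nh)$.

**Theorem 2.** *Assume (i)–(vi). Outside an event of negligible probability, $\tilde\sigma(x)/\sigma(x)=1+o(1)$ uniformly on $S$. For each $x\in S$,*

$$\tilde f(x)-\hat f(x)=O_p\{\omega^{1/2}(nh)^{-1/2}\}.$$

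*If $K$ has bounded variation, this holds uniformly on $S$ with an extra factor $(\log n)^{1/2}$. If $S=\{x\}$, the endpoints of $J_\alpha(x)$ and of $I_\alpha$ both have the form*

$$\hat f(x)\pm z\sigma(x)+o_p\{(nh)^{-1/2}\}.\tag{7}$$

The proof is in Appendix 2. Thus the correction changes neither the position nor the length of the empirical likelihood interval to first order.

## 4. COVERAGE ACCURACY

Our main result is not asymptotic and does not use (ii)–(vi). Let $L=\log\min(2|S|,nm)$, where $|S|\le\infty$ is the number of points in $S$.

**Theorem 3.** *Assume (i), and let $h>0$, $0<\eta\le\eta_0$, $1\le\Lambda\le n$ and $\frac12\le\alpha<1$.*

(a) *For every distribution of $X_1$,*

$$|\operatorname{pr}\{\tilde u(x)\in J_\alpha(x)\text{ for all }x\in S\}-\alpha|\le\Delta.$$

(b) *Suppose that $f$ has $r$ continuous derivatives, with $|f^{(r)}|\le M$, on an interval $I$ containing all points within $2h$ of $S$. Put $a=\max\{\inf_If,\ \Lambda/(\eta nh)\}$. Then*

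$$-\Delta\le\alpha-\operatorname{pr}\{f(x)\in J_\alpha(x)\text{ for all }x\in S\}\le CM^2a^{-1}L\,nh^{2r+1}+2\Delta,\tag{8}$$

*where $C$ depends only on $K$, $r$ and $\alpha$, and $\Delta\le7m\eta^{-1}\exp(-a\eta^4nh/24)$.*

The density may vanish in part (b). A direct use of anti-concentration would give a bound that is linear in the standardised bias. The quadratic bound comes from the next lemma, proved in Appendix 3. It places no condition on the eigenvalues of the covariance.

**Lemma 2.** *Let $G$ be a continuous centred Gaussian process on $S$ with unit variance, and let $b$ be a continuous function. Suppose that, for all $x,x'\in S$ and either choice of sign,*

$$|b(x)\pm b(x')|\le\delta\,[\operatorname{var}\{G(x)\pm G(x')\}]^{1/2}.\tag{9}$$

*If $\operatorname{pr}(\sup|G|\le c)\ge\frac12$, then*

$$0\le\operatorname{pr}(\sup|G|\le c)-\operatorname{pr}(\sup|G+b|\le c)\le4c(1+c)\delta^2.$$

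*Proof of Theorem 3.* Part (a) follows from (6) and the definition of $\tilde c$.

For (b), put $b=(\tilde u-f)/\tilde\sigma$. By (6), the coverage probability is within $\Delta$ of $\operatorname{pr}(\sup_S|G+b|\le\tilde c)$. Anderson's inequality, stated in Appendix 3, shows that this is at most $\alpha$, which gives the first inequality in (8).

Now condition on a pilot sample with $V_j\ge\Lambda_j$ for all $j$. The other pilot samples have probability at most $\Delta$. We verify (9). For real $s,s'$ put

$$W=sW_x+s'W_{x'},\qquad\beta=s\{\tilde u(x)-f(x)\}+s'\{\tilde u(x')-f(x')\}.$$

Suppose first that $|x-x'|\le4h$. Let $R$ be $f$ minus its Taylor polynomial of degree $r-1$ at $x$. By (4), and because $r\ge2$,

$$\beta=\int WR-s'R(x'),\qquad s'(x'-x)=\int W(y)(y-x)\,dy.$$

On the support of $W$ we have $|y-x|\le6h$ and $|R(y)|\le CMh^r$. Also $|R(x')|\le CMh^{r-1}|x'-x|$. Therefore

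$$|\beta|\le CMh^r\|W\|_1\le CMh^{r+1/2}\|W\|_2.\tag{10}$$

If $|x-x'|>4h$, the supports of $W_x$ and $W_{x'}$ are disjoint, and (10) follows by treating the two terms separately.

Since $V_j\ge\Lambda_j\ge a\eta nh$ and $\nu\le n$, the variance of $s\tilde\sigma(x)G(x)+s'\tilde\sigma(x')G(x')$ is at least $an^{-1}\|W\|_2^2$. Taking $s=1/\tilde\sigma(x)$ and $s'=\pm1/\tilde\sigma(x')$ gives (9) with $\delta^2=CM^2a^{-1}nh^{2r+1}$.

It remains to show that $\tilde c^2\le CL$. For finite $S$, a union bound gives $\tilde c^2\le C\log(2|S|)$. In general, write $G(x)=e(x)^{\mathrm T}Z$, where $e(x)$ is a unit vector. We have $1\le V_j\le2n/\eta$, $m\ge1/\eta$ and $\int W_x=1$. The Lipschitz property of $hW_{xj}$ therefore makes $e(x)$ Lipschitz in $x/h$ with constant $(nm)^C$.

As $S$ is covered by $m$ cells, it has a subset $S'$ of at most $(nm)^C$ points such that every $e(x)$ is within $m^{-1/2}$ of some $e(x')$ with $x'\in S'$. Hence

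$$\sup_S|G|\le\max_{S'}|G|+m^{-1/2}\|Z\|,$$

and $\tilde c^2\le C\log(nm)$. Lemma 2 completes the proof. ∎

**Corollary.** *Under (i)–(vi),*

$$\operatorname{pr}\{f(x)\in J_\alpha(x)\text{ for all }x\in S\}=\alpha+O(nh^{2r+1}\log n).\tag{11}$$

*If $S=\{x\}$, then*

$$\operatorname{pr}\{f(x)\in J_\alpha(x)\}=\alpha-A(x)z\phi(z)\,nh^{2r+1}+o(nh^{2r+1}).\tag{12}$$

*Proof.* Negligible terms are $o(nh^{2r+1})$, since eventually $nh^{2r+1}\ge n^{-2r}$. Thus (8) gives (11). At a single point, the coverage is within $\Delta$ of the expectation of

$$\Phi(z-b)-\Phi(-z-b)=\alpha-z\phi(z)b^2+O(b^4).\tag{13}$$

By (4), (5) and Taylor's theorem, $\tilde u(x)-f(x)=(-h)^r\kappa f^{(r)}(x)/r!+o(h^r)$. Theorem 2 then gives $b^2=\{A(x)+o(1)\}nh^{2r+1}$ outside an event of negligible probability. ∎

Formula (12) is (1) with $(nh)^{-1}$ removed from both the leading term and the remainder. It improves on the order of Chen's partial Bartlett bound whenever $h=o(n^{-3/(2r+3)})$. For $h=n^{-1}\log^2n$ the error is $O\{n^{-2r}(\log n)^{4r+2}\}$. With a second order kernel the exponent is thus $4$, compared with $8/7$ for the partial correction and $4/3$ for the full one. A smaller bandwidth does, of course, give a longer interval.

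Chen's analysis of the full correction treats the bias as known, so its counterpart here is Theorem 3(a). At his bandwidth $h\asymp n^{-1/(r+1)}$, with $\eta=1/\log n$, the error $O(n^{-2r/(r+1)})$ is replaced by

$$O[\exp\{-n^{r/(r+1)}/(C\log^4n)\}].$$

This bound also holds simultaneously over an interval.

## 5. THE LIMIT OF BARTLETT CORRECTION

At a single point, the term that remains in (12) cannot be removed uniformly without changing the interval to first order. Fix $x$ in the interior of a compact interval $I$. Fix $M>0$, and $a>0$ smaller than the reciprocal of the length of $I$. Let $\mathcal F$ consist of the densities that have $r$ continuous derivatives on $I$ and satisfy $f\ge a$ and $|f^{(r)}|\le M$ there.

Call a sequence of intervals, possibly randomised, *equivalent to* $I_\alpha$ if its endpoints satisfy (7) for each fixed $f\in\mathcal F$. This includes empirical likelihood with any estimated Bartlett factor of the form $1+o_p(1)$. Define

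$$\beta_K=\sup\Big\{\int K(-u)g(u)\,du-g(0):g\in C^r(\mathbb R),\ |g^{(r)}|\le1\Big\},\qquad E^*=\frac{z\phi(z)M^2\beta_K^2}{2a\rho}.$$

For a nonnegative second order kernel, $\beta_K=\kappa/2$.

**Theorem 4.** *Under (i), (iii) and (iv), every sequence $J_n$ equivalent to $I_\alpha$ satisfies*

$$\sup_{f\in\mathcal F}|\operatorname{pr}_f\{f(x)\in J_n\}-\alpha|\ge\{E^*+o(1)\}nh^{2r+1}.$$

*If (v) and (vi) also hold, with $\Lambda=1$ and $S=\{x\}$, then the interval $J_{\alpha_n}(x)$ with $\alpha_n=\alpha+E^*nh^{2r+1}$ is equivalent to $I_\alpha$ and attains equality.*

The proof is in Appendix 4. Attaining the constant requires knowledge of $M^2/a$, while the unadjusted $J_\alpha(x)$ attains the order. At $h\asymp n^{-1/(r+1)}$ the lower bound has order $n^{-r/(r+1)}$. No estimated Bartlett factor of the above form can therefore achieve $n^{-2r/(r+1)}$ uniformly on $\mathcal F$.

## 6. CONCLUSION

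Under Chen's conditions, nonnormality need not contribute any power of $nh$ to the coverage error of a kernel interval or band. After correction, squared bias is the only term of polynomial order. At a point this term is optimal among first order equivalent intervals. We claim no lower bound for bands, or for intervals that differ from $I_\alpha$ to first order.

External randomisation can be avoided when $f\ge a>0$ on $C_1$. After a random permutation of the sample, the band depends only on the cell counts and on auxiliary variables, all of which can be generated from one uniform variable. Replace that variable by the fractional part of $(\eta h)^{-1}\sum_{X_i\in C_1}X_i$. Each observation can be regarded, with probability $a\eta h$, as a uniform draw from $C_1$, and one such draw makes the fractional part uniform given the counts. The band becomes a deterministic symmetric function of the data, and its law changes by at most $e^{-a\eta nh}$ in total variation. This is a formal device, in the spirit of the data-randomised intervals of Korn (1987).

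The correction is generally larger than a Bartlett correction, and the constants in (3) are useful only for large $nh$. We have not studied its performance in small samples.

## APPENDIX 1

*From Poisson counts to normal variables*

We prove Lemma 1. Write $q_k=q_{k,v}$, $Q_k=Q_{k,v}$ and $P_\lambda(k)=e^{-\lambda}\lambda^k/k!$. The generating function of the Hermite polynomials gives

$$\sum_{k\ge0}P_\lambda(k)q_k(y)=\phi_v(y)\exp\{\lambda y/v-\lambda^2/(2v)\}=\phi_v(y-\lambda).$$

The required distance is therefore at most $\frac12\sum_kP_\lambda(k)\|Q_k-q_k\|_1$.

We use two classical facts. The first is that $H_k(y)>0$ for $y>2k^{1/2}$. Indeed, the zeros of $H_k$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $1,2^{1/2},\ldots,(k-1)^{1/2}$. The second is that $|H_k(y)|\le(k!)^{1/2}e^{y^2/4}$ for real $y$ (Indritz, 1961). Substitution in (2) gives

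$$|q_k(y)|\le\{2\pi vP_v(k)\}^{-1/2}e^{-(y-v)^2/(4v)},\qquad\|q_k\|_1\le\{2/P_v(k)\}^{1/2}.\tag{A1}$$

Put $k_0=(1-\eta)v$, and first let $k\le k_0$. Write $k=vs^2$ and $d=1-s\ge\eta/2$. The negative part $q_k^-$ vanishes to the right of

$$y_0=2(kv)^{1/2}-v=v-2vd=k-vd^2.$$

For $y\le y_0$ we have $(y-v)^2/(4v)\ge vd^2+d(y_0-y)$. Using $k!\le ev^{1/2}(k/e)^k$ in (A1), we obtain

$$q_k^-(y)\le\exp\{v\psi(s)-d(y_0-y)\},\qquad\psi(s)=s^2\log s+\tfrac12(1-s^2)-(1-s)^2.$$

The function $\psi$ and its first two derivatives vanish at $1$, and $\psi'''(s)=2/s\ge2$ on $(0,1]$. Hence $\psi(s)\le-d^3/3$, and

$$q_k^-(y)\le\exp\{-vd^3/3-d(y_0-y)\}\,1(y\le y_0).\tag{A2}$$

It follows that $\frac12\|Q_k-q_k\|_1=\int q_k^-\le2\eta^{-1}e^{-\eta^3v/24}$.

Now let $k>k_0$. We may assume $\lambda>0$. Then $k>(\lambda+v)/2\ge(v-\lambda)/\log(v/\lambda)$, so $P_\lambda(k)\le P_v(k)$. By (A1),

$$P_\lambda(k)\|Q_k-q_k\|_1\le(1+2^{1/2})P_\lambda(k)^{1/2}.$$

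Since $(1-2\eta)(e^\eta-1)\le\eta-\frac32\eta^2$, Markov's inequality gives

$$P_\lambda(k)\le\exp\{\lambda(e^\eta-1)-\eta k\}\le\exp\{-\tfrac12\eta^2v-\eta(k-k_0)\}.$$

Therefore $\sum_{k>k_0}P_\lambda(k)^{1/2}\le3\eta^{-1}e^{-\eta^2v/4}$. The lemma follows because $2+\frac32(1+2^{1/2})<6$. ∎

## APPENDIX 2

*Size of the correction*

We prove Theorem 2. Here constants may depend on $f$. Since $np_j\asymp\eta nh$, Chernoff's bounds and (vi) show that, outside an event of negligible probability, $n_0+n_1\le n$, $|n_1-\nu|\le\eta n$, and for every $j$

$$|N_j^0-\eta np_j|\le\eta^2np_j,\qquad|N_j-\nu p_j|\le\eta np_j.$$

These imply

$$np_j\le V_j\le(1+3\eta)np_j,\qquad(1-6\eta)V_j\le N_j\le(1-\eta)V_j.\tag{A3}$$

Thus $\tilde\sigma^2(x)=\{1+O(\eta)\}n^{-1}\int W_x^2f$, which is $\{1+o(1)\}\sigma^2(x)$ uniformly, by (5).

Write $\tilde f(x)-\hat f(x)=T_1+T_2+T_3$, where

$$T_1=\nu^{-1}\sum_jW_{xj}(Y_j-N_j),\qquad T_2=\sum_{i=1}^nw_iW_x(X_i),\qquad T_3=n^{-1}\sum_{i=1}^n(W_x-K_x)(X_i).$$

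Here $w_i=\nu^{-1}-n^{-1}$ in the main sample and $w_i=-n^{-1}$ elsewhere.

Integration by parts in (2) gives $\int e^{ty}q_k(y)\,dy=(1+t)^ke^{vt^2/2}$. Suppose that $(1-6\eta)v\le k\le(1-\eta)v$ and $|t|\le\eta/12$. Using $Q_k\le q_k+q_k^-$, the bound $\log(1+t)\le t-t^2/2+|t|^3/3$, and (A2), we find

$$\int e^{t(y-k)}Q_k(y)\,dy\le e^{4\eta vt^2}+3\eta^{-1}e^{-\eta^3v/48}.$$

Only $O(\eta^{-1})$ cells enter $T_1$, and their $V_j$ sum to $O(nh)$. Given counts satisfying (A3), it follows for large $n$ that

$$E\exp(th\nu T_1)\le2\exp(C\eta nht^2)\qquad(|t|\le\eta/C).$$

Hence $T=T_1$ satisfies

$$\operatorname{pr}\{|T|>y\,\omega^{1/2}(nh)^{-1/2}\}\le4e^{-y^2/C}\qquad(0<y^2\le\eta^3nh/C).\tag{A4}$$

Given only $n_0$ and $n_1$ as above, $\sum w_i^2\le C\eta/n$. So $T_2$ has conditional variance at most $C\eta/(nh)$, and its conditional mean is $(n_1/\nu-1)\tilde u(x)=O_p(n^{-1/2})$. By (4) and (5), $T_3$ has variance at most $C\omega/(nh)$ and mean $O(h^r\omega^{1/2})$. Both means are $O_p\{\omega^{1/2}(nh)^{-1/2}\}$, uniformly in $x$. The summands of $T_2$ and $T_3$ are bounded by $C/(nh)$, so Bernstein's inequality gives (A4) for their centred versions. This proves the pointwise bound.

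For the uniform bound, apply (A4) with $y^2$ a large multiple of $\log n$ on an $n^{-C}$-net of $S$. The terms involving $W_x$ have Lipschitz constants bounded by a fixed power of $n$, with probability tending to one, so a fine enough net suffices for them.

For $\hat f$, write $K$ as a difference of bounded monotone functions that are constant outside $[-1,1]$ on each side. Within distance $n^{-C}$ of a net point, the oscillation of $K_x$ is then dominated by a function of size $O(h^{-1})$ and integral $O(n^{-C}h^{-1})$. By Bernstein's inequality, the sample means of these functions are uniformly $O_p\{(\log n)/(nh)\}$. This is smaller than the asserted bound.

Finally, (7) holds for $J_\alpha(x)$ because $\omega\to0$. For $I_\alpha$ we use the standard argument behind Wilks' theorem. Fix $s$, and put $\theta=\hat f(x)-s\sigma(x)$ and $\xi_i=\{K_x(X_i)-\theta\}/\{n\sigma(x)\}$. Then $\sum\xi_i=s$, while $\sum\xi_i^2\to1$ and $\max|\xi_i|\to0$ in probability. The concave function $2\sum\log(1+\lambda\xi_i)$ converges in probability to $2\lambda s-\lambda^2$, locally uniformly, and so $l(\theta)\to s^2$. Since $l$ is convex, (7) follows. It also follows when $z^2$ is replaced by $z^2\{1+o_p(1)\}$. ∎

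## APPENDIX 3

*Effect of bias on a Gaussian supremum*

We prove Lemma 2, using three published results on centred Gaussian vectors.

- For a symmetric convex set $D$, $\operatorname{pr}(G+sb\in D)$ is even in $s$ and nonincreasing in $|s|$ (Anderson, 1955).
- If $U$ and $G$ have unit variances and $\operatorname{var}(U_s-U_t)\le\operatorname{var}(G_s-G_t)$ for all $s,t$, then $\operatorname{pr}(\max U\le c)\ge\operatorname{pr}(\max G\le c)$ (Slepian, 1962).
- If $F$ is the distribution function of the maximum, then $\Phi^{-1}\circ F$ is concave (Ehrhard, 1983).

By continuity it suffices to treat finite $S$. Enlarge the index set so that it contains $(-G_t,-b_t)$ along with each $(G_t,b_t)$. Absolute suprema then become maxima, and (9) gives $|b_t|\le\delta$ and $(b_s-b_t)^2\le\delta^2\operatorname{var}(G_s-G_t)$.

Put $p=\operatorname{pr}(\max G\le c)$ and $\ell(s)=p-\operatorname{pr}\{\max(G+sb)\le c\}$. Let $\xi$ and $\xi'$ be independent standard normal variables, independent of $G$. By Anderson's inequality,

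$$0\le\ell(1)\le E\ell(\xi)/\operatorname{pr}(|\xi|\ge1)\le4E\ell(\xi).\tag{A5}$$

Define $U_t=(G_t+\xi b_t)/(1+b_t^2)^{1/2}$, and let $F$ be the distribution function of $\max U$. The variable $U_t$ is the projection of $G_t+\xi b_t$ onto the unit ball of $L^2$. This projection is a contraction, so

$$\operatorname{var}(U_s-U_t)\le(1+\delta^2)\operatorname{var}(G_s-G_t).$$

Put $c_1=c(1+\delta^2)^{1/2}$ and $c_0=c(1+\delta^2)^{-1/2}$. Slepian's inequality, applied to $(U_t+\delta\xi')/(1+\delta^2)^{1/2}$, gives $EF(c_1-\delta\xi')\ge p$.

Let $q=\Phi^{-1}\{F(c_1)\}$. By Ehrhard's result there is a slope $\tau$ such that $F(c_1+y)\le\Phi(q+\tau y)$ for all $y$. Hence

$$p\le E\Phi(q-\tau\delta\xi')=\Phi\{q(1+\tau^2\delta^2)^{-1/2}\}.$$

As $p\ge\frac12$, we must have $q\ge0$, and therefore $p\le\Phi(q)=F(c_1)$. Moreover $\max U\le c_0$ implies $\max(G+\xi b)\le c$. Thus

$$E\ell(\xi)\le F(c_1)-F(c_0).$$

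We bound $F'$ as in Chernozhukov, Chetverikov & Kato (2015). After repeated coordinates are deleted,

$$F'(y)=\phi(y)\sum_t\operatorname{pr}\{U_s-\varrho_{st}U_t\le(1-\varrho_{st})y\text{ for all }s\ne t\},$$

where $\varrho_{st}=E(U_sU_t)$. The sum is nondecreasing in $y$. Integration over $[y,\infty)$ gives $F'(y)\le\phi(y)/\{1-\Phi(y)\}\le1+y$ for $y\ge0$. Consequently

$$F(c_1)-F(c_0)\le(1+c_1)(c_1-c_0)\le c(1+c)\delta^2,$$

and (A5) completes the proof. ∎

## APPENDIX 4

*Derivation of the minimax coverage error*

We prove Theorem 4. The lower bound comes from the curvature of the local power function of a two-sided test.

For each $\varepsilon>0$ there is a compactly supported $g\in C^r(\mathbb R)$ with

$$g(0)=0,\qquad\int g=0,\qquad|g^{(r)}|\le1,\qquad\beta_g:=\int K(-u)g(u)\,du\ge\beta_K-\varepsilon.$$

To construct it, take a nearly optimal function and subtract its value at zero. Taper its $r$th derivative to zero outside $[-1,1]$, so that both tails are polynomials of degree less than $r$. Multiply by a smooth cut-off at a large scale $R$; in the cut-off region the $r$th derivative is $O(R^{-1})$. Finally, cancel the integral with a sufficiently wide bump of disjoint support.

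Take $f_0\in\mathcal F$ equal to a constant $a_1>a$ on $I$, and set

$$f_\pm(y)=f_0(y)\pm Mh^rg\{(y-x)/h\}.$$

For large $n$ these densities belong to $\mathcal F$, and all three take the value $a_1$ at $x$. The likelihood ratios with respect to $f_0$ are $L_\pm=\prod_i(1\pm\zeta_i)$, where $\zeta_i=a_1^{-1}Mh^rg\{(X_i-x)/h\}$. Under $f_0$,

$$E\zeta_i=0,\qquad d_n:=nE\zeta_i^2=a_1^{-1}M^2\|g\|_2^2\,nh^{2r+1}\to0.$$

The elementary symmetric polynomials in the $\zeta_i$ are orthogonal, and the one of degree $j$ has second moment at most $d_n^j/j!$. Therefore

$$L_++L_--2=d_nT_n+R_n,\qquad T_n=d_n^{-1}\Big\{\Big(\sum\zeta_i\Big)^2-\sum\zeta_i^2\Big\},$$

where $ET_n^2\le2$ and $ER_n^2=O(d_n^4)$.

Since $nh\to\infty$, we have $d_n^{-1}\sum\zeta_i^2\to1$ in probability. By Lindeberg's theorem, $d_n^{-1/2}\sum\zeta_i$ and $\{\hat f(x)-a_1\}/\sigma(x)$ converge jointly to standard normal variables $\xi$ and $Z$ with correlation $\varrho=\beta_g/(\rho^{1/2}\|g\|_2)$.

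Let $P_0$ and $P_\pm$ be the probabilities that $J_n$ contains $a_1$ under $f_0$ and $f_\pm$. By (7) and the uniform integrability of $T_n$,

$$d_n^{-1}(P_++P_--2P_0)\to E\{(\xi^2-1)1(|Z|\le z)\}=-2\varrho^2z\phi(z).$$

The quantity $|P_++P_--2P_0|$ is at most four times the maximal coverage error. That error is therefore at least

$$\{1+o(1)\}\frac{z\phi(z)M^2\beta_g^2}{2a_1\rho}\,nh^{2r+1}.$$

Letting $\varepsilon\downarrow0$ and $a_1\downarrow a$ gives the lower bound.

For the upper bound, note that $\Delta$ is negligible uniformly on $\mathcal F$. By (4), (5) and the definition of $\beta_K$,

$$|\tilde u(x)-f(x)|\le M(\beta_K+C\omega^{1/2})h^r.$$

When $V_j\ge\Lambda_j$ for all $j$, we also have $\tilde\sigma^2(x)\ge an^{-1}\|W_x\|_2^2=\{1+o(1)\}a\rho/(nh)$. On that event, uniformly on $\mathcal F$,

$$0\le z\phi(z)b^2\le\{2E^*+o(1)\}nh^{2r+1}.$$

Formula (13), at level $\alpha_n$, now places the coverage within $\{E^*+o(1)\}nh^{2r+1}$ of $\alpha$. Equivalence to $I_\alpha$ follows from Theorem 2, because $\alpha_n\to\alpha$. ∎
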